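\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ang}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{An Elementary Proof of the Polynomial Bounds for Learning Noisy Optical Physical Unclonable Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Albright, Gelfand, and Dixon (2023) that linear regression learns linear and weakly nonlinear optical physical unclonable functions (PUFs) from polynomially many noisy challenge-response pairs.
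The original argument relies on the matrix Chernoff bound, and through it on Lieb's concavity theorem.
We replace these with one scalar inequality, which is checked by differentiating twice and then applied to one eigenvector at a time.
The spectral theorem is the only result from matrix analysis that is needed.
We recover the original sample bound for the same estimator with the same constants, and we remove a logarithmic factor from its noise-dependent term.
\end{abstract}

\section{Introduction}

A secret kept in digital memory can be copied by anyone who manages to read it.
A physical unclonable function (PUF) instead derives its secret from manufacturing disorder, and it proves its identity by responding to physical challenges.
This protection is lost if a modest number of challenge-response pairs (CRPs) lets an adversary predict all the others.

In an optical PUF \cite{PRTG}, the response is the speckle pattern made by laser light crossing a disordered medium.
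R\"uhrmair et al.\ \cite{RHU} obtained exponentially many challenges by placing a programmable mask before the medium, and they observed that regression breaks this design when the optics are linear and noiseless.
Albright, Gelfand, and Dixon \cite{AGD} extended the attack to subgaussian noise and weakly nonlinear media, adapting an analysis of Learning With Errors without modular reduction \cite{BDE}.
Their main result \cite[Eq.~14]{AGD} is that, with probability at least $1-\delta$, least squares predicts all $M$ detector pixels to within $\ve$ once the number of CRPs satisfies
\begin{equation}
\label{eq:target}
m \geq \max\left\{\frac{8n}{\xi}\ln\frac{2Mn}{\delta},\ \frac{4n^2\tau^2}{\ve^2\xi}\ln\frac{4Mn}{\delta}\right\}.
\end{equation}
Here $n$ counts the monomials in the model, $\tau$ is the noise level, and $\xi$ is the least nonzero eigenvalue of the second moment matrix of the monomials.

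The difficult step is to show that the sampled challenges cover every direction, meaning that their Gram matrix has no small eigenvalue.
In \cite{AGD} this is supplied by the matrix Chernoff bound \cite{Tropp}, which remains the usual tool for least squares with bounded random inputs \cite{CDL}, \cite[App.~D.3]{YAO}.
Its proof in \cite{Tropp} uses Lieb's concavity theorem.
The earlier method of Ahlswede and Winter \cite{AW} uses the Golden--Thompson inequality, which was recently rederived from a noncommutative binomial inequality in \cite{KM}.
Mackey et al.\ \cite{MJCFT} obtain matrix concentration without either result, by combining exchangeable pairs, a mean value trace inequality, and a differential inequality.
Oliveira's variational method \cite{Oliveira} also avoids them, but its fourth moment constant can be of order $n/\xi$ here, which would put $n^2/\xi$ in the first entry of Eq.~\ref{eq:target}.

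In this paper, we show that none of these tools is required.
Section~\ref{sec:prelim} sets out the model and bounds the noise.
In Section~\ref{subsec:linear}, we control the effect of one new sample directly from a scalar inequality (Lemma~\ref{lem:step}), and two uses of Markov's inequality then give a bound that implies Eq.~\ref{eq:target}.
Section~\ref{subsec:nonlinear} applies the same bound to weakly nonlinear media.
Table~\ref{tab:routes} compares the approaches.

Several ingredients are borrowed.
Following a trace exponential one sample at a time is the idea of \cite{AW}.
The Gaussian averaging in Lemma~\ref{lem:noise}, and its use in regression, are taken from Hsu, Kakade, and Zhang \cite{HKZ}.
Passing from a scalar inequality to a trace inequality is the principle behind Klein's inequality \cite{Petz}, which is also used in \cite{MJCFT}.
The statement of Lemma~\ref{lem:step} is a known consequence of Golden--Thompson, and a related one-step estimate is obtained from a Hessian bound in \cite{CDST}.
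Our contribution is the direct proof of that lemma, which to our knowledge is new, and the resulting elementary proof of the learning theorem.

\begin{table}[t]
\centering
\caption{Routes to the eigenvalue bound.}
\label{tab:routes}
\begin{tabular}{|l||p{0.64\linewidth}|}
\hline
Source & Tools behind the bound \\ \hline\hline
\cite{AGD,Tropp} & Lieb's concavity theorem \\ \hline
\cite{AW} & Golden--Thompson inequality \\ \hline
\cite{MJCFT} & Exchangeable pairs, mean value trace inequality, differential inequality \\ \hline
Section \ref{subsec:linear} & $(3+t)\ee^{-t}\leq 3-2t+t^2/2$ \\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Vectors are columns, $\norm{\cdot}$ is the Euclidean norm, and $\lambda_{\min}$ denotes the least eigenvalue.
A function $f:\R\to\R$ is applied to a real symmetric matrix $\mbf{X}$ by applying it to the eigenvalues.
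Expanding $\mbf{u}$ in an eigenbasis of $\mbf{X}$ shows that
\begin{equation}
\label{eq:transfer}
f\leq g \text{ on } \R \quad\Longrightarrow\quad \mbf{u}^\T f(\mbf{X})\mbf{u}\leq \mbf{u}^\T g(\mbf{X})\mbf{u}.
\end{equation}

\subsection{Subgaussian Probability Distributions}

For $\tau>0$, a random vector $\mbf{e}\in\R^m$ is $\tau$-subgaussian if
\[
\E\exp\ang{\mbf{w},\mbf{e}}\leq\exp\left(\tau^2\norm{\mbf{w}}^2/2\right)\quad\text{for all }\mbf{w}\in\R^m.
\]
A vector with independent $\tau$-subgaussian entries, as in \cite{AGD}, has this property because the expectation factors.

\begin{lem}[cf.\ \cite{HKZ}]
\label{lem:noise}
Let $\mbf{e}$ be $\tau$-subgaussian, and let $\mbf{P}$ be the orthogonal projection onto a fixed subspace of dimension $k$.
Then
\[
\E\exp\left(\frac{\norm{\mbf{Pe}}^2}{4\tau^2}\right)\leq 2^{k/2}.
\]
\end{lem}
\begin{proof}
Let $\mbf{g}$ be a standard Gaussian vector in the subspace, independent of $\mbf{e}$.
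Integrating the middle expression below over $\mbf{g}$ first, or over $\mbf{e}$ first, gives
\[
\E\exp\frac{\norm{\mbf{Pe}}^2}{4\tau^2}
=\E\exp\frac{\ang{\mbf{g},\mbf{e}}}{\sqrt2\,\tau}
\leq\E\exp\frac{\norm{\mbf{g}}^2}{4}.
\]
Each of the $k$ coordinates of $\mbf{g}$ contributes a factor $\sqrt2$ on the right.
\end{proof}

\subsection{Physics of the PUF}
\label{subsec:physics}

We adopt the physical model of \cite{AGD}.
A challenge $\mbf{b}\in[0,1]^N$ lists the transparencies of the $N$ mask pixels.
In a linear medium, the field $\psi_{\mathsf{L}}$ is linear in $\mbf{b}$, so the intensity at a detector pixel is a real polynomial in $\mbf{b}$ of degree at most $D=2$.
In a weakly nonlinear medium, the model keeps the first-order correction to the field.
This correction depends linearly on the source terms $\psi_{\mathsf{L}}|\psi_{\mathsf{L}}|^{2k}$ for $1\leq k\leq d$, so the field has degree at most $2d+1$ and the intensity has degree at most $D=4d+2$.

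In both cases, let $\mbf{c}=\mbf{c}(\mbf{b})\in[0,1]^n$ list the monomials of degree at most $D$, including the constant.
The noiseless response of a pixel is $\ang{\mbf{c},\mbf{s}}$ for an unknown $\mbf{s}\in\R^n$, and
\[
\norm{\mbf{c}}^2\leq n,\qquad n=\binom{N+D}{D}\geq3.
\]

\subsection{PAC-Learning}
\label{subsec:pac}

The adversary sees $m$ independent challenges from an arbitrary fixed distribution.
Their monomial vectors $\mbf{c}_1,\ldots,\mbf{c}_m$ form the rows of an $m\times n$ matrix $\mbf{C}$.
Each of the $M$ pixels has its own $\mbf{s}$ and returns
\[
\mbf{r}=\mbf{Cs}+\mbf{e},
\]
where $\mbf{e}$ is $\tau$-subgaussian conditionally on $\mbf{C}$.
The noise may be arbitrarily correlated between pixels.

Let $V$ be the range of $\E[\mbf{cc}^\T]$ and $\xi$ its least nonzero eigenvalue, so that
\begin{equation}
\label{eq:xi}
\E\big[\ang{\mbf{c},\mbf{u}}^2\big]\geq\xi\quad\text{for all unit vectors }\mbf{u}\in V.
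\end{equation}
The same expectation vanishes for $\mbf{u}\perp V$, so $\mbf{c}(\mbf{b})\in V$ almost surely and, by continuity, for every $\mbf{b}$ in the support of the distribution.
We call an estimate $\hat{\mbf{s}}$ \emph{$\ve$-accurate} if
\[
|\ang{\mbf{c},\hat{\mbf{s}}-\mbf{s}}|\leq\ve\quad\text{for all }\mbf{c}\in V\text{ with }\norm{\mbf{c}}^2\leq n.
\]
Probably approximately correct (PAC) learning asks that this hold at all pixels with probability at least $1-\delta$.
When $\E[\mbf{cc}^\T]$ is invertible, every possible challenge is covered.
Otherwise the data carry no information about the component of $\mbf{s}$ in $V^\perp$, and \cite{AGD} discards those directions as well.

\section{Learning Optical PUF Behavior}
\label{sec:learning}

We work with centered noise.
As in \cite{AGD}, a constant offset in the noise is absorbed by the constant coefficient of $\mbf{s}$, and bounded noise is covered because it is subgaussian after centering.

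\subsection{Learning Non-Integrated Optical PUFs}

Suppose the laser can take $Q$ distinguishable positions and angles, where $Q$ is polynomial in the size of the token and the alignment precision \cite{AGD}.
The adversary can learn each setting separately with $\delta/Q$ in place of $\delta$ and take a union bound.
It is therefore enough to treat a fixed laser.

\subsection{Linear Scattering Media}
\label{subsec:linear}

For each pixel, the adversary outputs any $\hat{\mbf{s}}$ that minimizes $\norm{\mbf{C}\hat{\mbf{s}}-\mbf{r}}$.
If $\mbf{P}$ is the orthogonal projection onto the column space of $\mbf{C}$, then $\mbf{C}\hat{\mbf{s}}=\mbf{Pr}$, and so
\begin{equation}
\label{eq:ls}
\mbf{C}(\hat{\mbf{s}}-\mbf{s})=\mbf{Pe}.
\end{equation}
Lemma~\ref{lem:noise} bounds the right side.
We still need to show that $\mbf{C}$ stretches every vector of $V$, and the next lemma measures the progress made by one sample.

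\begin{lem}
\label{lem:step}
Let $\mbf{A}$ be real symmetric, let $\norm{\mbf{x}}\leq1$, and put $\mbf{B}=\mbf{A}+\mbf{xx}^\T$.
Then
\[
\tr\ee^{-\mbf{B}}\leq\tr\ee^{-\mbf{A}}-\tfrac12\,\mbf{x}^\T\ee^{-\mbf{A}}\mbf{x}.
\]
\end{lem}
\begin{proof}
For every real $t$,
\begin{equation}
\label{eq:scalar}
\ee^{-t}(3+t)\leq 3-2t+\tfrac12t^2,
\end{equation}
since the two sides have the same value and slope at $0$, and their second derivatives satisfy $\ee^{-t}(1+t)\leq1$.

Let $\mbf{u}$ be a unit eigenvector of $\mbf{A}$ with eigenvalue $a$.
The symmetric matrix $\mbf{X}=\mbf{B}-a\mbf{I}$ satisfies $\ee^{-\mbf{X}}=\ee^a\ee^{-\mbf{B}}$ and $\mbf{Xu}=\mbf{xx}^\T\mbf{u}$.
Eqs.~\ref{eq:transfer} and \ref{eq:scalar} therefore give
\begin{align*}
\ee^{a}\,\mbf{u}^\T\ee^{-\mbf{B}}(3\mbf{I}+\mbf{xx}^\T)\mbf{u}
&\leq 3-2\,\mbf{u}^\T\mbf{Xu}+\tfrac12\norm{\mbf{Xu}}^2\\
&\leq 3-\tfrac32\ang{\mbf{x},\mbf{u}}^2.
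\end{align*}
Multiply by $\ee^{-a}/3$ and sum over an orthonormal eigenbasis of $\mbf{A}$ to get
\[
\tr\ee^{-\mbf{B}}+\tfrac13\,\mbf{x}^\T\ee^{-\mbf{B}}\mbf{x}\leq\tr\ee^{-\mbf{A}}-\tfrac12\,\mbf{x}^\T\ee^{-\mbf{A}}\mbf{x}.
\]
The second term on the left is nonnegative.
\end{proof}

Eq.~\ref{eq:scalar} comes from the classical $[2/1]$ Pad\'e approximant of $\ee^{-t}$.
We want a quadratic upper bound because $\mbf{u}^\T\mbf{Xu}$ and $\mbf{u}^\T\mbf{X}^2\mbf{u}$ depend only on $\mbf{u}$ and $\mbf{Xu}$, whether or not $\mbf{A}$ and $\mbf{B}$ commute.
No quadratic lies above $\ee^{-t}$ on the whole line, but the factor $3+t$ fixes this, and it only adds a term that we can drop.

\begin{thm}
\label{thm:main}
In the setting of Section~\ref{subsec:pac}, let $\ve>0$, $\delta\in(0,1)$, and $K=n\ln4+4\ln(2M/\delta)$.
If
\begin{equation}
\label{eq:main}
m\geq\frac{2n}{\xi}\left(\ln\frac{2n}{\delta}+\frac{\tau^2K}{\ve^2}\right),
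\end{equation}
then with probability at least $1-\delta$, the least-squares estimates of all $M$ pixels are $\ve$-accurate.
In particular, this holds whenever $m$ satisfies Eq.~\ref{eq:target}.
\end{thm}
\begin{proof}
Regard $\mbf{A}_i=\frac1n\sum_{j\leq i}\mbf{c}_j\mbf{c}_j^\T$ as an operator on $V$.
Apply Lemma~\ref{lem:step} to $\mbf{A}_{i-1}$ and $\mbf{x}=\mbf{c}_i/\sqrt n$, and average over $\mbf{c}_i$.
Using Eq.~\ref{eq:xi} on each eigenvector of $\mbf{A}_{i-1}$, we find
\[
\E\left[\tr\ee^{-\mbf{A}_i}\,\middle|\,\mbf{A}_{i-1}\right]\leq\left(1-\frac{\xi}{2n}\right)\tr\ee^{-\mbf{A}_{i-1}}.
\]
Since $\tr\ee^{-\mbf{A}_0}=\dim V\leq n$, the eigenvalue $\lambda=\lambda_{\min}(\mbf{A}_m)$ satisfies
\[
\E\,\ee^{-\lambda}\leq\E\tr\ee^{-\mbf{A}_m}\leq n\,\ee^{-m\xi/(2n)}\leq\frac\delta2\,\ee^{-\tau^2K/\ve^2}.
\]
By Markov's inequality, $\lambda\geq\tau^2K/\ve^2$ except with probability at most $\delta/2$.
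By Lemma~\ref{lem:noise}, applied conditionally on $\mbf{C}$, and Markov's inequality again, each pixel has $\norm{\mbf{Pe}}^2\leq\tau^2K$ except with probability at most $2^{n/2}\ee^{-K/4}=\delta/(2M)$.

With probability at least $1-\delta$, all of these bounds hold together.
For any pixel, let $\mbf{v}$ be the projection of $\hat{\mbf{s}}-\mbf{s}$ onto $V$.
The rows of $\mbf{C}$ lie in $V$, so Eq.~\ref{eq:ls} gives
\[
n\lambda\norm{\mbf{v}}^2\leq\norm{\mbf{Cv}}^2=\norm{\mbf{Pe}}^2\leq\tau^2K\leq\lambda\ve^2.
\]
Hence $|\ang{\mbf{c},\hat{\mbf{s}}-\mbf{s}}|=|\ang{\mbf{c},\mbf{v}}|\leq\sqrt n\norm{\mbf{v}}\leq\ve$ for every $\mbf{c}\in V$ with $\norm{\mbf{c}}^2\leq n$.

Finally, $n\geq3$ implies
\[
K\leq\frac{3n}2\left(\ln(2n)+\ln\frac{2M}{\delta}\right)=\frac{3n}{2}\ln\frac{4Mn}{\delta}.
\]
Thus the two summands of Eq.~\ref{eq:main}, with their prefactor, are at most $1/4$ of the first entry and $3/4$ of the second entry of the maximum in Eq.~\ref{eq:target}, respectively.
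\end{proof}

For a linear medium we have $n=O(N^2)$.
The asymptotic bounds of \cite{AGD} describe the regime in which the second entry of Eq.~\ref{eq:target} dominates, as it does when $n\tau^2\geq2\ve^2$.
There we recover the sample complexity
\begin{equation}
\label{eq:linear_samples}
m=O\left(\frac{N^4\tau^2}{\ve^2\xi}\ln\frac{MN^2}{\delta}\right).
\end{equation}

The estimates are found by solving $\mbf{C}^\T\mbf{C}\hat{\mbf{s}}=\mbf{C}^\T\mbf{r}$, which requires no knowledge of $V$ or $\xi$.
All pixels share the matrix $\mbf{C}^\T\mbf{C}$, whose rank is at most $m$.
Forming it and factoring it by Gaussian elimination takes
\begin{equation}
\label{eq:linear_time}
O(n^2m)=O\left(\frac{N^8\tau^2}{\ve^2\xi}\ln\frac{MN^2}{\delta}\right)
\end{equation}
arithmetic operations, which is the time bound of \cite[Eq.~16]{AGD}.
Each pixel then takes a further $O(nm)$ operations.
This per-pixel cost is not listed in \cite{AGD}.
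It is absorbed by Eq.~\ref{eq:linear_time} when $M=O(n)$, and in general some cost linear in $M$ is needed just to write the output.
The total $O(nm(n+M))$ is polynomial, so the PUF is efficiently PAC-learnable in the sense of \cite{AGD}, where $\tau$ and $1/\xi$ are parameters of the bound.

\subsection{Nonlinear Scattering Media}
\label{subsec:nonlinear}

The proof of Theorem~\ref{thm:main} does not depend on the degree $D$.
It therefore covers the weakly nonlinear model of Section~\ref{subsec:physics}, where $n=O(N^{4d+2})$.
In the same regime as before,
\begin{equation}
\label{eq:nl_samples}
m=O\left(\frac{N^{8d+4}\tau^2}{\ve^2\xi}\ln\frac{MN^{4d+2}}{\delta}\right)
\end{equation}
CRPs suffice, and the shared computation takes
\begin{equation}
\label{eq:nl_time}
O\left(\frac{N^{16d+8}\tau^2}{\ve^2\xi}\ln\frac{MN^{4d+2}}{\delta}\right)
\end{equation}
operations, followed by $O(nm)$ per pixel.
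These are the bounds of \cite[Eqs.~17 and 18]{AGD}, and they are polynomial for each fixed $d$.

\section{Conclusion}

\subsection{Results}

In Section~\ref{sec:prelim}, we bounded the noise by one Gaussian integral.
In Section~\ref{sec:learning}, we used the scalar inequality in Eq.~\ref{eq:scalar} to show that each sample shrinks a trace exponential by a fixed factor on average.
Together these prove the learning theorem of \cite{AGD}, with its explicit constants, without quoting any matrix concentration or trace inequality.
The resulting bound, Eq.~\ref{eq:main}, is also somewhat stronger.
Its noise-free term does not depend on $M$, and its noise term has a factor of order $n+\ln(M/\delta)$ where Eq.~\ref{eq:target} has one of order $n\ln(Mn/\delta)$.

\subsection{Future Work}

Like the original, our argument needs the response to be a real linear combination of polynomially many known features.
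It does not address strongly nonlinear media, for which the first-order model is inaccurate.
It also does not address responses that are reduced modulo a fixed number, as in Learning With Errors, since Eq.~\ref{eq:ls} then fails.
Whether either mechanism can yield an optical PUF that is provably hard to learn, as suggested in \cite{AGD}, is left open here.

\begin{thebibliography}{99}

\bibitem{PRTG}
R.~Pappu, B.~Recht, J.~Taylor, and N.~Gershenfeld, ``Physical one-way functions,'' \emph{Science}, vol.~297, pp.~2026--2030, 2002.

\bibitem{RHU}
U.~R\"uhrmair, C.~Hilgers, S.~Urban, A.~Weiersh\"auser, E.~Dinter, B.~Forster, and C.~Jirauschek, ``Optical PUFs reloaded,'' IACR Cryptology ePrint Archive, 2013.

\bibitem{AGD}
A.~Albright, B.~Gelfand, and M.~Dixon, ``Polynomial bounds for learning noisy optical physical unclonable functions and connections to Learning With Errors,'' arXiv:2308.09199, 2023.

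\bibitem{BDE}
J.~Bootle, C.~Delaplace, T.~Espitau, P.-A.~Fouque, and M.~Tibouchi, ``LWE without modular reduction and improved side-channel attacks against BLISS,'' in \emph{Proc.\ ASIACRYPT}, 2018.

\bibitem{Tropp}
J.~A.~Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found.\ Comput.\ Math.}, vol.~12, pp.~389--434, 2012.

\bibitem{CDL}
A.~Cohen, M.~A.~Davenport, and D.~Leviatan, ``On the stability and accuracy of least squares approximations,'' \emph{Found.\ Comput.\ Math.}, vol.~13, pp.~819--834, 2013.

\bibitem{YAO}
Y.~Ye, S.~Amin, and A.~Ozdaglar, ``Learning decision-sufficient representations for linear optimization,'' arXiv:2603.18551, 2026.

\bibitem{AW}
R.~Ahlswede and A.~Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~48, pp.~569--579, 2002.

\bibitem{KM}
R.~Kumar and R.~Meka, ``A non-commutative binomial theorem, extensions, and applications,'' arXiv:2611.33774, 2026.

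\bibitem{MJCFT}
L.~Mackey, M.~I.~Jordan, R.~Y.~Chen, B.~Farrell, and J.~A.~Tropp, ``Matrix concentration inequalities via the method of exchangeable pairs,'' \emph{Ann.\ Probab.}, vol.~42, pp.~906--945, 2014.

\bibitem{Oliveira}
R.~I.~Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' \emph{Probab.\ Theory Related Fields}, vol.~166, pp.~1175--1194, 2016.

\bibitem{HKZ}
D.~Hsu, S.~M.~Kakade, and T.~Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electron.\ Commun.\ Probab.}, vol.~17, no.~52, 2012.

\bibitem{Petz}
D.~Petz, ``A survey of certain trace inequalities,'' \emph{Banach Center Publ.}, vol.~30, pp.~287--298, 1994.

\bibitem{CDST}
Y.~Carmon, J.~C.~Duchi, A.~Sidford, and K.~Tian, ``A rank-1 sketch for matrix multiplicative weights,'' in \emph{Proc.\ COLT}, 2019, arXiv:1903.02675.

\end{thebibliography}

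\end{document}
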